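\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\MC}{\mathrm{MC}}
\DeclareMathOperator{\adj}{adj}
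\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textbf{Krylov subspace squeezing in recurrent networks:\\ Is it universal?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic linear recurrent network with $N$ neurons has memory capacity $N$, but only part of this memory can be read out at finite precision. Ballarin, Grigoryeva, and Ortega traced the gap to a superexponential squeezing of Krylov subspaces and conjectured that the squeezing follows the ordered products of the eigenvalue moduli of the reservoir. We prove this conjecture for every subgaussian weight distribution, at all $N$ orders simultaneously. The quantities involved are exponentially small, and we determine them up to a factor polynomial in $N$. The result is a special case of a law for arbitrary deterministic architectures with an added random component. The squeezing and the entire spectrum of the state covariance are determined by the first two moments of the characteristic polynomial, which are explicit and do not depend on the weight distribution. We deduce that no such architecture avoids the memory gap. For i.i.d.\ reservoirs we also find the memory curve at every precision, as well as its random limiting profile around lag $N$.
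\end{abstract}

\tableofcontents

\section{Introduction}

A recurrent neural network can use only that part of its input history which is still present in its state. The standard measure of this resource is the {\bfi memory capacity} (MC) of \citet{Jaeger}, which counts how many past inputs a linear readout recovers. It is especially relevant for echo state networks, whose recurrent weights are drawn at random and never trained. Its dependence on the architecture and on noise has been studied in \citet{White,Ganguli,Hermans,Couillet}, among many others.

For linear networks in exact arithmetic, the total capacity is known. It is the rank of the Kalman controllability matrix \citep{GGO}, and hence it generically equals the number $N$ of neurons. Measured capacities are usually much smaller. \citet{BGO} called the difference the {\bfi memory gap} and identified its source. Let $A$ be the reservoir matrix and $\bC$ the input mask. The component $\bth_{j+1}$ of $A^j\bC$ orthogonal to $\bC,\dots,A^{j-1}\bC$ decays faster than exponentially in $j$, an effect that they named {\bfi Krylov subspace squeezing}. On the basis of simulations with Gaussian, uniform, and sparse weights, they conjectured that $\|\bth_{j+1}\|$ is approximated by the product $|\lambda_1\cdots\lambda_j|$ of the $j$ largest eigenvalue moduli of $A$. They also raised the question of how memory behaves near lag $N$ in large networks. Behind both lies the problem of how much memory a random network makes available at a given precision, and whether the choice of weights can change that amount.

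Two strands of the literature come close to this problem. The first belongs to numerical linear algebra. It provides one-sided bounds on the conditioning of Krylov matrices and Gramians \citep{Tyrt,ASZ,BT} and, in the Hermitian case, asymptotics for Krylov iterations up to factors $e^{o(N)}$ \citep{Kuijlaars}. The second belongs to random matrix theory. \citet{Ge}, \citet{LO}, and \citet{BGKS} bound eigenvalue gaps and eigenvector overlaps of non-Hermitian random matrices. Such bounds give controllability, but they do not identify the singular values of the controllability matrix. For centered Gaussian weights, the law of $\|\bth_j\|$ follows from the Householder argument of \citet{Trotter}. That argument needs rotational invariance, so it applies neither to other distributions nor to structured reservoirs.

The contribution of this paper is twofold. First, we consider reservoirs $A=g(M_0+X/\sqrt N)$, where $M_0$ is any bounded deterministic matrix and $X$ has i.i.d.\ entries. We show that a polynomially conditioned change of coordinates brings the network to an explicit {\bfi normal form} (Theorem~\ref{thm:normal}). This determines every $\|\bth_j\|$ and every eigenvalue of the state covariance up to polynomial factors (Theorem~\ref{thm:squeeze}). For $M_0=0$ the conclusion is that, with probability tending to one,
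\begin{equation}\label{eq:intro}
\|\bth_{j+1}\|=N^{O(1)}\,|\lambda_1\cdots\lambda_j|=N^{O(1)}\,g^j\sqrt{\frac{N!}{N^j(N-j)!}}\qquad\text{for all }0\le j<N,
\end{equation}
which proves the conjecture. The only nondegeneracy that we need is a quantitative controllability condition. For the usual random masks, it is known to hold for every subgaussian law when $M_0=0$, and for every $M_0$ when the law also has a bounded density.

Second, we derive the consequences for memory. Every architecture in this class has a superexponentially decaying state spectrum (Theorem~\ref{thm:gap}). For i.i.d.\ reservoirs with a fixed spectral radius, the memory curve at any precision differs by $O(\log N)$ in total from a step with an explicit location (Theorem~\ref{thm:curve}). In exact arithmetic the step sits at lag $N$, has bounded width, and has a universal random profile (Theorem~\ref{thm:boundary}).

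The main idea is to compare the characteristic polynomial of the reservoir with its own root mean square. The second moments of its coefficients were used by \citet{BCG} to study the spectral radius, and \citet{HS} compare log-determinants with second moments to find limiting spectral measures. Sharp results on the maximum of the characteristic polynomial are in \citet{CL}. What we add is the observation that these second moments control the Krylov matrix from both sides.

Section~\ref{sec:setting} describes the model, Section~\ref{sec:normal} establishes the normal form, and Section~\ref{sec:memory} applies it. Section~\ref{sec:discussion} discusses the scope of the results and Section~\ref{sec:conclusion} concludes. An auxiliary determinant estimate is proved in Appendix~\ref{app}.

\subsection{Notation}

Vectors are written in bold, $\M_n$ is the space of square matrices of order $n$, and $\I$ is the identity. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\sigma(\cdot)$, $\rho(\cdot)$, and $\adj(\cdot)$ stand for the spectrum, the spectral radius, and the adjugate. The average of $f$ over the circle $\{|w|=r\}$ is $\langle f\rangle_r$.

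The letter $c$ denotes positive constants that may change from line to line. They depend only on the fixed distributions and on the parameters $b$ and $\nu$ introduced below, and $N$ is always large in terms of these. For positive quantities, $x\asymp y$ means that $N^{-c}\le x/y\le N^c$.

\section{Linear Memory at Finite Precision}\label{sec:setting}

\subsection{Memory Capacity and Squeezing}

We study the linear echo state network
\[
\bx_t=A\bx_{t-1}+\bC z_t,\qquad t\in\mathbb Z_-,
\]
where $A\in\M_N$ is real, $\rho:=\rho(A)<1$, $\bC\in\mathbb R^N$ is a unit vector, and $(z_t)$ is white noise of unit variance. The state covariance is $G_{\bx}=KK^\top$, where $K=(\bC\,|\,A\bC\,|\,A^2\bC\,|\cdots)$ is the Krylov matrix. Let $s_1\ge\dots\ge s_N$ be the singular values of $K$, and let $\bth_j$ be the component of its $j$th column orthogonal to the preceding ones.

For $\varepsilon\ge0$, the $\tau$-lag {\bfi memory capacity at precision} $\varepsilon$ is
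\begin{equation}\label{eq:MC}
\MC_\tau(\varepsilon):=1-\min_{\bW\in\mathbb R^N}\Big\{\E_z\big[(z_{t-\tau}-\bW^\top\bx_t)^2\big]+\varepsilon^2\|\bW\|^2\Big\}\in[0,1],
\end{equation}
where $\E_z$ averages over the input. The penalty is the error caused by observing each neuron through independent noise of standard deviation $\varepsilon$. It is also the penalty of ridge regression. The usual capacity is $\MC_\tau:=\MC_\tau(0)$. When $G_\bx$ is non-singular, $\MC_\tau(\varepsilon)=(A^\tau\bC)^\top(G_\bx+\varepsilon^2\I)^{-1}A^\tau\bC$, and hence
\begin{equation}\label{eq:total}
\MC(\varepsilon):=\sum_{\tau\ge0}\MC_\tau(\varepsilon)=\sum_{j=1}^N\frac{s_j^2}{s_j^2+\varepsilon^2}.
\end{equation}

\subsection{Random Reservoirs}

Throughout the paper,
\[
A=gM,\qquad M=M_0+X/\sqrt N .
\]
The {\bfi architecture} $M_0\in\M_N$ is real and deterministic, with $\|M_0\|\le b$. The entries of $X$ are independent copies of a fixed real subgaussian variable $\xi$ with mean zero and variance one. This covers Gaussian, uniform, and sign weights, as well as their sparse versions with a fixed degree of sparsity. The {\bfi gain} $g>0$ is any number for which $\rho(A)<1$. It may depend on $X$, as it does when $M$ is rescaled to a prescribed spectral radius. The eigenvalues $\mu_1,\dots,\mu_N$ of $M$ are listed with multiplicity in order of decreasing modulus, and $\lambda_l=g\mu_l$.

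We need a quantitative form of the eigenvector test for controllability.

\begin{definition}
Let $\nu>0$. The pair $(M,\bC)$ is {\bfi $\boldsymbol\nu$-controllable} if $|\mu_k-\mu_l|\ge N^{-\nu}$ for all $k\neq l$, and $|\bu^*\bC|\ge N^{-\nu}$ for every unit left eigenvector $\bu$ of $M$.
\end{definition}

\begin{proposition}[\citealp{LO,BGKS}]\label{prop:control}
There is a constant $\nu$ such that $(M,\bC)$ is $\nu$-controllable with probability tending to one in each of the following cases.
\begin{description}
\item[(i)] Either $M_0$ is a multiple of $\I$ or $\xi$ has a bounded density. The mask is $\bC=\overline\bC/\|\overline\bC\|$, where $\overline\bC$ is independent of $X$ and has i.i.d.\ entries with a fixed bounded density and finite variance.
\item[(ii)] $M_0$ is a multiple of $\I$, $\xi$ is symmetric, and $\bC=(1,\dots,1)^\top/\sqrt N$.
\end{description}
\end{proposition}

\begin{proof}
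By Theorem 1.9 of \citet{LO}, two eigenvalues of $X$ lie within distance $t$ with probability at most $cN^5t^{2/3}+o(1)$. If $\xi$ has a bounded density, Theorem 1.6 of \citet{BGKS} bounds the same probability for $M$ by $cN^4t^{1/3}+o(1)$. This gives the separation of the eigenvalues.

In case (i), condition on $X$. Every unit vector $\bu$ has an entry of modulus at least $N^{-1/2}$, so $\PP(|\bu^*\overline\bC|\le t)\le c\sqrt N t$. Take a union bound over the $N$ eigenvectors and use $\PP(\|\overline\bC\|>N)\to0$. In case (ii), apply Theorem 1.5 of \citet{LO} to $X^\top$. It states that, for $t\ge e^{-N/c}$, the probability that the entries of some unit eigenvector have a sum of modulus at most $t$ is at most $cNt+o(1)$.
\end{proof}

\subsection{The Covariance of the Characteristic Polynomial}

We start with a classical type of identity (see, for example, \citealp{FK}). A random complex matrix $Z$ will be called {\bfi isotropic} if its rows are independent and centered, with $\E[Z_{ik}\overline{Z_{il}}]=\delta_{kl}$.

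\begin{lemma}\label{lem:moment}
If $Z\in\M_n$ is isotropic and $B,B'\in\M_n$ are deterministic, then $\E\det(B+Z)=\det B$ and
\begin{equation}\label{eq:moment}
\E\big[\det(B+Z)\,\overline{\det(B'+Z)}\big]=\int_0^\infty\det(t\I+BB'^*)\,e^{-t}\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Expand $\det(B+Z)=\sum_{|I|=|J|}\pm\det Z_{I,J}\det B_{I^c,J^c}$. By the Leibniz formula, distinct minors of $Z$, including the empty one, are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!=\int_0^\infty t^ke^{-t}dt$. By the Cauchy--Binet formula, $\sum_{|I|=|J|=k}\det B_{I^c,J^c}\overline{\det B'_{I^c,J^c}}$ is the coefficient of $t^k$ in $\det(t\I+BB'^*)$.
\end{proof}

Write the characteristic polynomial of $M$ as
\[
\chi(w):=\det(w\I-M)=w^N+\mathbf a^\top\bv(w),\qquad \bv(w):=(w^{N-1},\dots,w,1)^\top,
\]
and set $\Sigma:=\operatorname{Cov}(\mathbf a)$ and $\Psi(w):=(\E|\chi(w)|^2)^{1/2}$. By Lemma~\ref{lem:moment}, $\E\chi(w)=\det(w\I-M_0)$ and
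\begin{equation}\label{eq:kernel}
\E\big[\chi(w)\overline{\chi(w')}\big]=\int_0^\infty\det\Big(\frac tN\I+(w\I-M_0)(w'\I-M_0)^*\Big)e^{-t}\,dt .
\end{equation}
Thus {\it $\Sigma$ and $\Psi$ are explicit and do not depend on the law of $\xi$}.

Distinct square-free monomials in the entries of $X$ are orthonormal in $L^2$. This has two consequences. First, every polynomial $f$ that is affine in each entry satisfies
\begin{equation}\label{eq:bessel}
\|\partial f/\partial X_{kl}\|_{L^2}\le\|f\|_{L^2}.
\end{equation}
Second, $\Sigma$ is positive definite. Indeed, a linear combination of the $a_j$ with zero variance is a constant polynomial, whereas $\mathbf a$ takes every value in $\mathbb R^N$ as $X$ ranges over all real matrices.

Let $\Sigma=R^\top R$ be the Cholesky factorization, with $R$ upper triangular and $R_{jj}>0$. The number $R_{jj}$ is the residual standard deviation in the affine regression of $a_j$ on $a_1,\dots,a_{j-1}$. The vector $\boldsymbol\eta:=(R^{\top})^{-1}(\mathbf a-\E\mathbf a)$ has identity covariance, and
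\begin{equation}\label{eq:eta}
\chi(w)=\E\chi(w)+\boldsymbol\eta^\top R\bv(w),\qquad \Psi(w)^2=|\E\chi(w)|^2+\|R\bv(w)\|^2>0 .
\end{equation}

\begin{example}[{\bf I.i.d.\ reservoirs}]
If $M_0=0$, then $\E\mathbf a=\mathbf 0$, and the binomial theorem in \eqref{eq:kernel} gives
\begin{equation}\label{eq:kappa}
R=\diag(\kappa_1,\dots,\kappa_N),\qquad\Psi(w)^2=\sum_{j=0}^N\kappa_j^2|w|^{2(N-j)},\qquad\kappa_j:=\sqrt{\frac{N!}{N^j(N-j)!}} .
\end{equation}
The ratios $\kappa_{j+1}/\kappa_j=\sqrt{1-j/N}$, $0\le j<N$, decrease from $1$ to $N^{-1/2}$.
\end{example}

\section{A Normal Form for Random Reservoirs}\label{sec:normal}

\subsection{The Size of the Characteristic Polynomial}

The entries of the adjugate are the partial derivatives of the determinant. Differentiating the polynomial identity in \eqref{eq:eta}, we therefore obtain
\begin{equation}\label{eq:adj}
\adj(w\I-M)=\sum_{j=1}^N (R\bv(w))_j\,E_j,\qquad (E_j)_{kl}:=-\sqrt N\,\frac{\partial\eta_j}{\partial X_{lk}} .
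\end{equation}
By \eqref{eq:bessel}, $\sum_j\E\|E_j\|_F^2\le N^4$. Since $\chi'(w)=\tr\adj(w\I-M)$, the inequality \eqref{eq:bessel} also gives $\|\chi'(w)\|_{L^2}\le N^{3/2}\Psi(w)$. It follows that
\begin{equation}\label{eq:lip}
\log\Psi\ \text{ is $N^{3/2}$-Lipschitz on }\mathbb C .
\end{equation}
Second moments yield only upper bounds. The matching lower bound is supplied by the next result, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:det}
For all $b',p>0$ there is a constant $c$, depending only on $b'$, $p$, and the law of $\xi$, such that for large $N$ and every deterministic complex $B\in\M_N$ with $\|B\|\le b'\sqrt N$,
\[
\PP\Big(|\det(X+B)|^2< N^{-c}\,\E|\det(X+B)|^2\Big)\le N^{-p}.
\]
\end{proposition}

Let $\mathcal E_N$ be the event on which
\begin{gather}
\|M\|\le b_1-1,\qquad\|\boldsymbol\eta\|\le N,\qquad\textstyle\sum_j\|E_j\|_F^2\le N^6,\label{eq:E1}\\
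|\chi(w)|\ge N^{-c_1}\Psi(w)\quad\text{for all }w\in N^{-3}(\mathbb Z+\mathrm i\mathbb Z)\text{ with }|w|\le b_1+1.\label{eq:E2}
\end{gather}
We fix the constants $b_1$ and $c_1$ so that $\PP(\mathcal E_N)\ge1-2/N$. This is possible by the subgaussian bound $\PP(\|X\|>c\sqrt N)\le 2e^{-N}$ \citep[Theorem 4.4.5]{Vershynin}, Markov's inequality, and Proposition~\ref{prop:det} with $p=8$ at each of the $O(N^6)$ grid points. Our standing hypothesis is
\begin{equation}\label{H}
\mathcal E_N\text{ occurs},\qquad (M,\bC)\text{ is $\nu$-controllable},\qquad\rho=\rho(A)<1.\tag{H}
\end{equation}
In the cases of Proposition~\ref{prop:control}, it holds with probability tending to one. All deductions from \eqref{H} are deterministic, so they hold simultaneously for all admissible gains and masks, and for all precisions.

\begin{lemma}\label{lem:size}
Under \eqref{H}, for every $w\in\mathbb C$,
\begin{equation}\label{eq:size}
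N^{-c}\min\{1,\dist(w,\sigma(M))\}\le\frac{|\chi(w)|}{\Psi(w)}\le2N,\qquad\|\adj(w\I-M)\|\le N^3\Psi(w).
\end{equation}
Moreover, for every $l$ and every $r>0$,
\begin{gather}
|\chi'(\mu_l)|\ge N^{-c}\Psi(\mu_l),\qquad|\mu_l|\ge N^{-c},\qquad g\le N^c,\label{eq:deriv}\\
\Big|\sum_{k=1}^N\log\max\{r,|\mu_k|\}-\langle\log\Psi\rangle_r\Big|\le c\log N+\log^+(1/r).\label{eq:jensen}
\end{gather}
\end{lemma}

\begin{proof}
The upper bounds in \eqref{eq:size} follow from \eqref{eq:eta}, \eqref{eq:adj}, \eqref{eq:E1}, and the Cauchy--Schwarz inequality.

For the lower bound, suppose first that $|w|\le b_1$. Choose a grid point $w_0$ with $|w-w_0|\le N^{-3}$, and put
\[
f(y):=\frac{\chi(w_0+N^{-2}y)}{4N\Psi(w_0)} .
\]
By the upper bound and \eqref{eq:lip}, $|f|\le1$ on the closed unit disc. By \eqref{eq:E2}, $|f(0)|\ge N^{-c_1-2}$. Let $y_1,\dots,y_m$ be the zeros of $f$ of modulus less than $2/N$, and write
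\[
f(y)=h(y)\prod_{i=1}^m\frac{y-y_i}{1-\overline{y_i}y}.
\]
The maximum principle gives $|h|\le1$ on the unit disc. Hence $|f(0)|\le(2/N)^m$, and so $m\le2(c_1+2)$. The function $-\log|h|$ is nonnegative and harmonic on $\{|y|<2/N\}$. By Harnack's inequality, $|h(y)|\ge|h(0)|^3\ge|f(0)|^3$ for $|y|\le1/N$.

Now take $y=N^2(w-w_0)$. The factor in the product that corresponds to an eigenvalue $\mu$ has modulus at least $|w-\mu|$, and at most one eigenvalue satisfies $|w-\mu|<N^{-\nu}/2$. The product is therefore at least $(N^{-\nu}/2)^m\min\{1,\dist(w,\sigma(M))\}$ in modulus. This proves the lower bound for $|w|\le b_1$.

On $\{|w|\ge b_1\}$ the function $\log(\Psi/|\chi|)$ is subharmonic, because $\Psi$ is the norm of a holomorphic vector function and $\chi$ has no zeros there. It tends to zero at infinity. On $\{|w|=b_1\}$ it is at most $c\log N$, since $\dist(w,\sigma(M))\ge1$ on that circle. The maximum principle completes the proof of \eqref{eq:size}.

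Letting $w\to\mu_l$ in \eqref{eq:size} gives the first bound in \eqref{eq:deriv}. Since $0$ is a grid point,
\[
|\mu_l|\ge\|M^{-1}\|^{-1}=|\chi(0)|/\|\adj M\|\ge N^{-c_1-3},
\]
and then $g<1/|\mu_1|\le N^c$.

Finally, the sum in \eqref{eq:jensen} equals $\langle\log|\chi|\rangle_r$ by Jensen's formula. The proportion of the circle $\{|w|=r\}$ lying within distance $t$ of $\sigma(M)$ is at most $Nt/r$. Thus the average of $\log^+(1/\dist(w,\sigma(M)))$ over this circle is at most $1+\log^+(N/r)$, and \eqref{eq:jensen} follows from \eqref{eq:size}.
\end{proof}

\subsection{The Normal Form}

Let $q(y):=\det(\I-yA)=1+\sum_{k=1}^Ng^ka_ky^k$, and let $(\widetilde z_t)$ be the stationary solution of the autoregression $\widetilde z_t+\sum_kg^ka_k\widetilde z_{t-k}=z_t$. Any controllable network is linearly equivalent to a delay line fed with $\widetilde z_t$. This is the controller canonical form \citep{Kailath}, and the change of coordinates is in general extremely ill-conditioned. The next theorem shows that, for a random reservoir, the ill-conditioning is carried by the explicit matrices $R$ and $D_g:=\diag(1,g,\dots,g^{N-1})$, up to a polynomial factor.

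\begin{theorem}[{\bf Normal form}]\label{thm:normal}
Under \eqref{H}, the real matrix $F:=(E_1\bC\,|\cdots|\,E_N\bC)$ satisfies $\|F\|\le N^3$ and $\|F^{-1}\|\le N^c$, and
\[
\bx_t=FRD_g\,(\widetilde z_t,\dots,\widetilde z_{t-N+1})^\top .
\]
Equivalently, for $|y|\le1$,
\begin{equation}\label{eq:gen}
\sum_{\tau\ge0}A^\tau\bC\,y^\tau=FRD_g\,\frac{(1,y,\dots,y^{N-1})^\top}{q(y)} .
\end{equation}
\end{theorem}

\begin{proof}
The bound on $\|F\|$ is immediate from \eqref{eq:E1}. By \eqref{eq:adj},
\begin{equation}\label{eq:F}
\adj(w\I-M)\,\bC=FR\bv(w).
\end{equation}
With $w=1/(gy)$, this gives
\begin{equation}\label{eq:res}
(\I-yA)^{-1}\bC=w\,FR\bv(w)/\chi(w).
\end{equation}
Since $\chi(w)=w^Nq(y)$ and $w^{1-N}\bv(w)=D_g(1,\dots,y^{N-1})^\top$, we obtain \eqref{eq:gen}.

It remains to invert $F$. Let $\bu_l$ be unit left eigenvectors of $M$, and let $\mathbf r_l$ be the right eigenvectors with $\bu_l^*\mathbf r_l=1$. Then $\sum_l\mathbf r_l\bu_l^*=\I$ and $\adj(\mu_l\I-M)=\chi'(\mu_l)\mathbf r_l\bu_l^*$. Evaluating \eqref{eq:F} at $w=\mu_l$ gives $FR\bv(\mu_l)=\chi'(\mu_l)(\bu_l^*\bC)\,\mathbf r_l$. Hence
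\[
F^{-1}=\sum_{l=1}^N\frac{R\bv(\mu_l)\,\bu_l^*}{\chi'(\mu_l)\;\bu_l^*\bC}.
\]
In each term, $\|R\bv(\mu_l)\|\le\Psi(\mu_l)\le N^c|\chi'(\mu_l)|$ by \eqref{eq:eta} and \eqref{eq:deriv}, while $|\bu_l^*\bC|\ge N^{-\nu}$.
\end{proof}

\section{Universal Squeezing and Memory}\label{sec:memory}

\subsection{The Squeezing Law}

Let $\overline s_1\ge\dots\ge\overline s_N$ be the square roots of the eigenvalues of
\[
\overline G:=g^{-2}\,R\,\big\langle\bv\bv^*/\Psi^2\big\rangle_{1/g}\,R^\top .
\]
By \eqref{eq:kernel}, this matrix is a deterministic function of $M_0$ and $g$ alone.

\begin{theorem}[{\bf Squeezing law}]\label{thm:squeeze}
Under \eqref{H}, the following statements hold.
\begin{description}
\item[(i)] $\|\bth_j\|\asymp g^{j-1}R_{jj}$ for all $1\le j\le N$.
\item[(ii)] $N^{-c}\,\overline s_j\le s_j\le N^c(1-\rho)^{-1}\,\overline s_j$ for all $1\le j\le N$.
\item[(iii)] If $M_0=0$, then for all $0\le j<N$,
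\[
\|\bth_{j+1}\|\ \asymp\ |\lambda_1\cdots\lambda_j|\ \asymp\ g^j\kappa_j\ \asymp\ \overline s_{j+1}.
\]
\end{description}
\end{theorem}

\begin{proof}
{\bf (i)} By \eqref{eq:gen}, the first $N$ columns of $K$ form the matrix $FRD_gT$, where $T$ is upper triangular with unit diagonal. The matrix $RD_gT$ is upper triangular with diagonal entries $g^{j-1}R_{jj}$. Therefore $\|\bth_j\|$ equals $g^{j-1}R_{jj}$ times the distance from the $j$th column of $F$ to the span of the preceding ones. This distance lies between $\|F^{-1}\|^{-1}$ and $\|F\|$.

{\bf (ii)} Parseval's identity and \eqref{eq:res} give
\[
F^{-1}G_\bx(F^{-1})^\top=g^{-2}R\,\big\langle\bv\bv^*/|\chi|^2\big\rangle_{1/g}R^\top .
\]
On the circle $\{|w|=1/g\}$ we have $\dist(w,\sigma(M))\ge(1-\rho)/g\ge N^{-c}(1-\rho)$. Hence, by \eqref{eq:size},
\begin{equation}\label{eq:circle}
N^{-c}(1-\rho)\le|\chi(w)|/\Psi(w)\le2N\qquad\text{for }|w|=1/g .
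\end{equation}
So $F^{-1}G_\bx(F^{-1})^\top$ lies between $N^{-c}\overline G$ and $N^c(1-\rho)^{-2}\overline G$ in the positive semidefinite order. The claim follows from the Courant--Fischer theorem and the bounds on $F$ and $F^{-1}$.

{\bf (iii)} Put $\pi_k:=|\mu_1\cdots\mu_k|$, with $\pi_0=1$. Then $\prod_l\max\{r,|\mu_l|\}=\max_k\pi_kr^{N-k}$. By \eqref{eq:kappa}, \eqref{eq:deriv}, and \eqref{eq:jensen},
\[
\max_{0\le k\le N}\pi_kr^{-k}\ \asymp\ \max_{0\le k\le N}\kappa_kr^{-k}\qquad\text{uniformly for }r\ge\min\{|\mu_N|,N^{-1/2}\}.
\]
Fix $1\le j\le N$. For $r=\kappa_j/\kappa_{j-1}$ the maximum on the right is attained at $k=j$, because the successive ratios decrease. This gives $\pi_j\le N^c\kappa_j$. For $r=|\mu_j|$ the maximum on the left is attained at $k=j$, which gives $\kappa_j\le N^c\pi_j$. Thus
\begin{equation}\label{eq:product}
g^j\kappa_j\asymp|\lambda_1\cdots\lambda_j|\le\rho^j,\qquad0\le j\le N.
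\end{equation}
Since $\kappa_{j+1}\asymp\kappa_j$, part (i) yields $\|\bth_{j+1}\|\asymp g^j\kappa_j$.

On $\{|w|=1/g\}$, the function $g^N\Psi$ is constant, and by \eqref{eq:product}
\begin{equation}\label{eq:one}
g^N\Psi(w)=\Big(\sum_{k=0}^Ng^{2k}\kappa_k^2\Big)^{1/2}\asymp1 .
\end{equation}
Hence $\overline G$ is diagonal, and its $(j+1)$th entry is $(g^j\kappa_{j+1})^2/(g^N\Psi)^2\asymp|\lambda_1\cdots\lambda_j|^2$. The last sequence is decreasing in $j$, so the comparison remains valid after the diagonal entries are sorted.
\end{proof}

Part (iii), together with Proposition~\ref{prop:control}, proves \eqref{eq:intro}. A heuristic based on the circular law led \citet{BGO} to the approximation $\sqrt\rho\,\kappa_j$ for $\|\bth_{j+1}\|$. The theorem confirms the factor $\kappa_j$ and shows that $\sqrt\rho$ should be replaced by $g^j$.

\begin{example}[{\bf Leaky reservoirs}]\label{ex:leaky}
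Let $M_0=\alpha\I$. The shift $w\mapsto w-\alpha$ adds to $a_j$ an affine function of $a_1,\dots,a_{j-1}$, so $R_{jj}=\kappa_j$ for every $\alpha$. For large $\alpha$, all $|\mu_l|$ exceed $2$ with high probability, and then $|\lambda_1\cdots\lambda_j|\ge N^{-c}2^j\|\bth_{j+1}\|$. The eigenvalue product formula therefore fails for general architectures, and part (i) is the statement that replaces it.
\end{example}

\subsection{Memory Gaps for Arbitrary Architectures}

Cyclic and orthogonal reservoirs are often recommended because they can avoid the memory gap. We now show that neither they nor any other design keep this property after a dense random perturbation of fixed relative size.

\begin{theorem}[{\bf Unavoidable memory gap}]\label{thm:gap}
Under \eqref{H}, for $1\le j\le(N-1)/2$ and $0<\varepsilon<1$,
\[
s_{2j+1}\le\frac{N^c}{1-\rho}\,\rho^j\exp\Big(-\frac{j^2}{cN}\Big),\qquad\MC(\varepsilon)\le c\sqrt{N\log\frac{N}{(1-\rho)\varepsilon}} .
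\]
The constant depends on $M_0$ only through the bound $b$ on its norm.
\end{theorem}

\begin{proof}
We first approximate $\log\Psi^2$ by a function whose Laplacian is at most $4N$. The computation is the one that bounds the density of the Brown measure of a circular perturbation \citep{Zhong}. Put $Y=w\I-M_0$, $H=(t\I+YY^*)^{-1}$, and
\[
h(t,w):=\log\det(t\I+YY^*)-Nt,\qquad\Phi(w):=\max_{t\ge1/N}h(t,w).
\]
By \eqref{eq:kernel}, $\Psi^2=N\int_0^\infty e^{h}dt$. The determinant increases with $t$, and $\partial_th=\tr H-N\le-N/2$ for $t\ge2$. Integrating from the maximizer onward for the lower bound, and splitting the integral at $1/N$ and $2$ for the upper bound, we get
\begin{equation}\label{eq:Phi}
e^\Phi\le\Psi^2\le(2N+5)e^\Phi .
\end{equation}
Since $\partial_t^2h=-\tr H^2<0$, the maximizer $t(w)\in[1/N,1]$ is unique and locally Lipschitz, and $\tr H\le N$ there. Hence $\nabla\Phi=\nabla_wh(t(w),w)$ is locally Lipschitz. By the Cauchy--Schwarz inequality,
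\[
\partial_w\partial_{\overline w}h=t\tr\big(H(t\I+Y^*Y)^{-1}\big)\le t\tr H^2,\qquad|\partial_t\partial_wh|^2=|\tr(H^2Y^*)|^2\le\tr H^2\,\tr(H^2YY^*).
\]
Where $t(w)>1/N$ we differentiate the equation $\partial_th=0$ implicitly, and almost everywhere else $\nabla t(w)=0$. In both cases,
\[
\tfrac14\Delta\Phi\le\partial_w\partial_{\overline w}h+\frac{|\partial_t\partial_wh|^2}{\tr H^2}\le\tr\big(H^2(t\I+YY^*)\big)=\tr H\le N .
\]
Consequently $\varphi(x):=\frac12\langle\Phi\rangle_{e^x}$ has a locally Lipschitz derivative, and $\varphi''(x)\le2Ne^{2x}$ almost everywhere.

Let $J(x):=\sum_l\log\max\{e^x,|\mu_l|\}$ and $x_0:=\log|\mu_1|\le\log b_1$. By \eqref{eq:deriv}, \eqref{eq:jensen}, and \eqref{eq:Phi}, $|J-\varphi|\le c\log N$ on $[x_0-1,x_0+1]$. For $0<\delta\le1$, it follows that
\[
j\log\frac{e^\delta|\mu_j|}{|\mu_1|}\le\sum_l\log^+\frac{e^\delta|\mu_l|}{|\mu_1|}=J(x_0+\delta)-2J(x_0)+J(x_0-\delta)\le c_2N\delta^2+c\log N,
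\]
where $c_2=2e^2b_1^2$. The choice $\delta=j/(2c_2N)$ gives
\[
|\lambda_j|^j\le N^c\rho^j\exp\big(-j^2/(4c_2N)\big).
\]

Now expand $A^\tau\bC=\sum_l\lambda_l^\tau(\bu_l^*\bC)\mathbf r_l$. By Lemma~\ref{lem:size}, $\|\mathbf r_l\|=\|\adj(\mu_l\I-M)\|/|\chi'(\mu_l)|\le N^c$. Remove from $K$ the terms with $l\le j$, and then set the first $j$ columns to zero. This changes $K$ by a matrix of rank at most $2j$ and leaves a matrix of norm at most $N^c|\lambda_j|^j/(1-\rho)$. The bound on $s_{2j+1}$ follows.

Finally, \eqref{eq:total} gives $\MC(\varepsilon)\le2j+Ns_{2j+1}^2/\varepsilon^2$. Take $j$ to be a large multiple of the square root in the statement. If this $j$ exceeds $(N-1)/2$, use $\MC(\varepsilon)\le N$ instead.
\end{proof}

\subsection{Memory Curves at Every Precision}

For i.i.d.\ reservoirs we can say which lags are remembered. Put
\[
d_j:=g^j\prod_{i=1}^j\Big(1-\frac iN\Big)_+^{1/2}\quad(j\ge0),\qquad\ell(\varepsilon):=\min\{j\ge0:\ d_j\le\varepsilon\}.
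\]
Thus $d_j=g^j\kappa_{j+1}$ for $j<N$, $d_j=0$ for $j\ge N$, and $\ell(0)=N$.

\begin{theorem}[{\bf Universal memory curve}]\label{thm:curve}
Suppose that \eqref{H} holds with $M_0=0$, and let $L:=\log(N/(1-\rho))$. Then, for all $0\le\varepsilon<1$,
\[
\sum_{\tau\ge0}\big|\MC_\tau(\varepsilon)-\mathbf 1_{\{\tau<\ell(\varepsilon)\}}\big|\le c\min\Big\{\frac{L}{1-\rho},\sqrt{NL}\Big\}.
\]
In particular, if $\rho$ stays bounded away from one, then $\MC(\varepsilon)=\ell(\varepsilon)+O(\log N)$ uniformly in $\varepsilon$.
\end{theorem}

\begin{proof}
The coefficients of $q$ are $q_k=g^k\kappa_k\eta_k=g\,d_{k-1}\eta_k$ for $1\le k\le N$. For $|y|=1$ we have $|q(y)|=g^N|\chi(1/(gy))|$. By \eqref{eq:E1}, \eqref{eq:deriv}, \eqref{eq:circle}--\eqref{eq:one}, and Theorems~\ref{thm:normal} and~\ref{thm:squeeze}, there is a number $P=e^{cL}\ge N$ such that
\[
\|F^{-1}\|\le P,\qquad s_{j+1}\le Pd_j,\qquad d_j\le P\rho^j,\qquad|q_k|\le Pd_{k-1},\qquad P^{-1}\le|q(y)|\le P\ \text{ for }|y|=1 .
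\]
The inequality $(1-u-v)_+\le(1-u)_+(1-v)_+$, valid for $u,v\ge0$, gives
\begin{equation}\label{eq:submult}
d_{j+k}\le d_jd_k\,e^{-jk/(2N)} .
\end{equation}
Hence $d_k\le\min\{P\rho^k,\,P^2e^{-\lfloor k/2\rfloor^2/(2N)}\}$. There is therefore a positive integer $m\le c\min\{L/(1-\rho),\sqrt{NL}\}$ such that $d_k\le P^{-5}$ for all $k\ge m$. Write $\ell=\ell(\varepsilon)$.

We first bound the total capacity. If $\varepsilon>0$ and $\ell+m\le j<N$, then \eqref{eq:submult} gives $s_{j+1}\le Pd_\ell d_{j-\ell}\le\varepsilon P^{-4}$. By \eqref{eq:total}, $\MC(\varepsilon)\le\ell+m+1$. This also holds for $\varepsilon=0$, since then $\ell=N$.

Next we construct a readout for each lag $\tau<\ell-2m$. Let $\widetilde q$ be the truncation of $q$ to degree $m$, and write $y^\tau\widetilde q(y)=\sum_jp_jy^j$. Define $\bW$ by $F^\top\bW=(p_j/d_j)_{j=0}^{N-1}$. Since $RD_g=\diag(d_0,\dots,d_{N-1})$, the identity \eqref{eq:gen} shows that $\bW^\top\bx_t$ has transfer function $y^\tau\widetilde q/q$. Its root mean square error in recovering $z_{t-\tau}$ is at most
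\[
\sup_{|y|=1}\frac{|q(y)-\widetilde q(y)|}{|q(y)|}\le P\sum_{k=m+1}^{N}Pd_{k-1}\le P^{-2}.
\]
If $p_j\neq0$, then $j\le\ell-1-m$, so $\varepsilon<d_{\ell-1}\le d_jP^{-5}$ by \eqref{eq:submult}. Since $\sum_jp_j^2\le\langle|q|^2\rangle_1\le P^2$, we get $\varepsilon\|\bW\|\le P^{-3}$. By \eqref{eq:MC}, $1-\MC_\tau(\varepsilon)\le1/N$.

The sum in the statement equals
\[
\MC(\varepsilon)-\ell+2\sum_{\tau<\ell}\big(1-\MC_\tau(\varepsilon)\big)\le(m+1)+2(2m+1),
\]
which completes the proof.
\end{proof}

\begin{example}[{\bf The precision needed for full memory}]
Rescale an i.i.d.\ reservoir to a fixed spectral radius $\rho$, with a mask as in Proposition~\ref{prop:control}. Then $g\to\rho$ in probability, because $\rho(X/\sqrt N)\to1$ \citep{BCG}. Let $\varepsilon=e^{-\beta N}$ with $0<\beta\le\frac12+\log\frac1\rho$. Theorem~\ref{thm:curve} and a Riemann sum for $\log d_j$ show that $\MC(\varepsilon)/N$ converges in probability to the solution $\alpha\in(0,1]$ of
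\[
\alpha\log\frac1\rho+\frac{\alpha+(1-\alpha)\log(1-\alpha)}2=\beta .
\]
The limit equals one exactly at $\beta=\frac12+\log\frac1\rho$. For $\rho=0.9$, full memory thus requires each state to be read with about $0.87N$ binary digits, whatever the law of the weights.
\end{example}

\subsection{The State Dimension Boundary}

In exact arithmetic the step can be resolved completely. This follows by combining the theory of rational orthonormal bases \citep{HVW} with the limit theorem of \citet{BCG}. We set $\MC_\tau=1$ for $\tau<0$.

\begin{theorem}[{\bf Boundary profile}]\label{thm:boundary}
Let $M_0=0$. Suppose that \eqref{H} holds with probability tending to one and that $g\to\rho_0\in(0,1)$ in probability. Let $Z_1,Z_2,\dots$ be independent standard Gaussian variables, and let $(\widehat\Upsilon_k)_{k\in\mathbb Z}$ be the Fourier coefficients of
\[
\Upsilon(\vartheta):=\exp\Big(2\mathrm i\sum_{k\ge1}\gamma_k\sin k\vartheta\Big),\qquad\gamma_k:=\rho_0^k\Big(\frac{Z_k}{\sqrt k}+\frac{\mathbf 1_{\{k\text{ even}\}}}k\Big).
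\]
Then $(\MC_{N+j})_{j\in\mathbb Z}$ converges in law, for the supremum norm, to $\big(\sum_{k>j}|\widehat\Upsilon_k|^2\big)_{j\in\mathbb Z}$. The limit decreases from one to zero and is not deterministic.
\end{theorem}

\begin{proof}
By \eqref{eq:gen}, the transfer functions of the readouts span the subspace $\{p/q:\deg p<N\}$ of the Hardy space $H^2$, and $\MC_\tau$ is the squared norm of the projection of $y^\tau$ onto it. This subspace is spanned by the reproducing kernels $1/(1-\lambda_ly)$. As the spectrum is closed under conjugation, its orthogonal complement is $\mathcal BH^2$, where $\mathcal B(y)=\prod_l(y-\lambda_l)/(1-\lambda_ly)$. The functions $y^k\mathcal B$, $k\ge0$, form an orthonormal basis of $\mathcal BH^2$. Therefore
\begin{equation}\label{eq:blaschke}
\MC_\tau=1-\sum_{k\le\tau}|\widehat{\mathcal B}_k|^2=\sum_{k>\tau}|\widehat{\mathcal B}_k|^2,\qquad\mathcal B(y)=y^N\,\overline{q(y)}/q(y)\ \text{ for }|y|=1 .
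\end{equation}
For real entries, \citet{BCG} prove that $\det(\I-yX/\sqrt N)$ converges in law, uniformly on compact subsets of the unit disc, to $\sqrt{1-y^2}\exp(-\sum_kZ_ky^k/\sqrt k)$. Hence $q$ converges in law, uniformly on the unit circle, to the zero-free function $\exp(-\sum_k\gamma_ky^k)$, and $\overline q/q$ converges to $\Upsilon$. The map $f\mapsto(\sum_{k>j}|\widehat f_k|^2)_j$ is continuous from $L^2$ to $\ell^\infty$, so \eqref{eq:blaschke} gives the convergence.

The limit decreases from one to zero because $|\Upsilon|=1$. It determines the quantity $\sum_kk^2|\widehat\Upsilon_k|^2=2\sum_kk^2\gamma_k^2$, which is not almost surely constant.
\end{proof}

\section{Discussion}\label{sec:discussion}

The rank formula says that the weight distribution has no effect on total memory in exact arithmetic. It leaves open the possibility that some distributions make more of that memory accessible than others. Theorem~\ref{thm:curve} limits any such advantage to $O(\log N)$ lags for i.i.d.\ reservoirs with a common gain bounded away from one. The gain, on the other hand, does matter, since it enters $\ell(\varepsilon)$. For structured reservoirs, Theorem~\ref{thm:squeeze} reduces the comparison of two designs to that of two deterministic matrices, up to a polynomial change of precision.

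The results have several limitations. The exponents $c$ are not explicit, so at a fixed spectral radius Theorem~\ref{thm:curve} gives the leading order of $\MC(\varepsilon)$ only when $\log(1/\varepsilon)$ is large compared with $\log N$. The parameter $\varepsilon$ models readout noise or regularization, and we make no claim about the rounding errors of a particular algorithm. When $M_0$ is not a multiple of the identity and $\xi$ has no bounded density, $\nu$-controllability is a hypothesis that we have not verified. Finally, the input is scalar and the law of $\xi$ is fixed, which excludes reservoirs with a bounded number of connections per neuron.

\section{Conclusion}\label{sec:conclusion}

Krylov subspace squeezing is universal. Up to polynomial factors, both the squeezing and the spectrum of the state covariance are determined by the first two moments of the characteristic polynomial, and hence by the architecture and the gain alone. For i.i.d.\ reservoirs this proves the eigenvalue product conjecture of \citet{BGO} and gives the size of the memory gap. Such a network remembers essentially its last $\ell(\varepsilon)$ inputs, and it needs a number of digits proportional to $N$ in order to deliver the capacity promised by the rank formula.

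\appendix

\section{A Lower Bound for Shifted Random Determinants}\label{app}

We prove Proposition~\ref{prop:det} by revealing the rows one at a time, as in Girko's method of perpendiculars (see \citealp{NV}). We follow the conditional second moment of the determinant and choose the order of the rows adaptively. The next lemma shows that some row always has little influence. In this appendix, constants may also depend on $b'$ and $p$.

\begin{lemma}\label{lem:row}
Let $Z\in\M_n$ be isotropic, let $B\in\M_n$ be deterministic, and put $\mathcal D:=\E|\det(B+Z)|^2$. For a deterministic row vector $\by$, let $\mathcal D_i(\by)$ be the same expectation with the $i$th row of $B+Z$ replaced by $\by$. Define the positive semidefinite matrix $S_i$ by $\by S_i\by^*=\mathcal D_i(\by)/\mathcal D$. Then
\[
\sum_{i=1}^n\|S_i\|\le1,\qquad S_i\succeq n^{-4}(1+\|B\|^2)^{-2}\,\I .
\]
\end{lemma}

\begin{proof}
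Let $\|\by\|=1$ and choose a unitary matrix $U=(U'\,|\,\by^*)$. Let $B_{-i}$ and $Z_{-i}$ denote the matrices with row $i$ deleted. Then $\mathcal D_i(\by)=\E|\det Y'|^2$, where $Y':=(B_{-i}+Z_{-i})U'$. The matrix $Z_{-i}U'$ is isotropic and $U'U'^*\preceq\I$, so \eqref{eq:moment} gives
\[
\mathcal D\,\|S_i\|\le\int_0^\infty\det(t\I+B_{-i}B_{-i}^*)\,e^{-t}dt .
\]
Since $\sum_i\det(t\I+B_{-i}B_{-i}^*)=\frac d{dt}\det(t\I+BB^*)$, an integration by parts yields $\mathcal D\sum_i\|S_i\|\le\mathcal D-|\det B|^2$.

For the second claim, \eqref{eq:moment} allows us to assume that $Z$ is standard complex Gaussian. Then $Y:=(B+Z)U$ has independent entries, each with $L^2$ norm at most $(1+\|B\|^2)^{1/2}$. Expand $\det Y$ along row $i$ and column $n$. One term is $\pm Y_{in}\det Y'$. Each of the other $(n-1)^2$ terms is, up to sign, the product of an entry of row $i$, an entry of column $n$, and a cofactor of $Y'$, and these three factors are independent. As in \eqref{eq:bessel}, each cofactor has $L^2$ norm at most $\|\det Y'\|_{L^2}$. Hence $\mathcal D^{1/2}\le n^2(1+\|B\|^2)\,\mathcal D_i(\by)^{1/2}$.
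\end{proof}

We also need a standard incompressibility argument, due to \citet{RV}. Given $\delta>0$, call a unit vector in $\mathbb C^N$ {\bfi spread} if at least $\delta N$ of its entries have modulus at least $\delta/\sqrt N$.

\begin{lemma}\label{lem:spread}
Let $Y=X+B$ with $\|B\|\le b'\sqrt N$. There is a constant $\delta>0$ such that, with probability at least $1-e^{-N/c}$, every unit vector annihilated by all but at most $N^{1/10}$ rows of $Y$ is spread. Moreover, if $\boldsymbol\xi$ is a row of $X$ and $\bu$ is a deterministic spread vector, then
\begin{equation}\label{eq:rogozin}
\sup_{\gamma\in\mathbb C}\PP(|\boldsymbol\xi\bu+\gamma|\le h)\le c\,(h+N^{-1/2})\qquad\text{for all }h>0 .
\end{equation}
\end{lemma}

\begin{proof}
For a fixed unit vector $\bu$, the Paley--Zygmund inequality gives $\PP(|\boldsymbol\xi\bu+\gamma|\ge1/2)\ge2\delta_1$ for all $\gamma$, with a constant $\delta_1>0$. By Chernoff's bound, at least $\delta_1N$ entries of $Y\bu$ have modulus at least $1/2$, except with probability $e^{-\delta_1N/4}$. The unit vectors with at most $\delta N$ nonzero entries have a $\delta$-net of size at most $\binom N{\lfloor\delta N\rfloor}(3/\delta)^{2\delta N}$, which is at most $e^{\delta_1N/8}$ for small $\delta$. We may therefore assume that the property holds on the whole net, and also that $\|Y\|\le c\sqrt N$.

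A unit vector that is not spread lies within $3\delta$ of the net. After any $N^{1/10}$ rows of $Y$ are deleted, its image has norm at least $\frac12\sqrt{\delta_1N/2}-3\delta c\sqrt N$. This is positive for small $\delta$, which proves the first claim.

Let $Q(V,h)$ be the largest probability that a real random variable $V$ assigns to an interval of length $h$. The Kolmogorov--Rogozin inequality \citep{Rogozin} states that, for independent $V_k$ and $h\ge h_0>0$,
\[
Q\Big(\sum_kV_k,h\Big)\le\frac{ch}{h_0}\Big(\sum_k\big(1-Q(V_k,h_0)\big)\Big)^{-1/2}.
\]
Either the real or the imaginary part of a spread vector has at least $\delta N/2$ entries of modulus at least $\delta/\sqrt{2N}$. Applying the inequality to that part, with $h_0$ a small multiple of $N^{-1/2}$, gives \eqref{eq:rogozin}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Let $Y=X+B$. Theorem 2.1 of \citet{TV} states that, for i.i.d.\ entries of finite nonzero variance, a deterministic complex shift of polynomially bounded norm, and any $p'>0$, there is a $c$ with $\PP(\|Y^{-1}\|\ge N^c)=O(N^{-p'})$. Let $\mathcal G$ be the event on which $\|Y^{-1}\|\le N^c$ and the first conclusion of Lemma~\ref{lem:spread} holds. We can arrange that $\PP(\mathcal G)\ge1-N^{-p-1}$.

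\medskip\noindent{\it Step 1: revealing the rows.}
For $n=N,\dots,0$, let $\mathcal F_n$ be the information available when $n$ rows are still hidden, and put $m_n:=\E[|\det Y|^2\mid\mathcal F_n]$. Each row will be selected as a function of those already seen, so the hidden rows keep their original joint law given $\mathcal F_n$.

Call step $n\ge1$ {\it regular} if the revealed rows are linearly independent and, when $n\le N^{1/10}$, all unit vectors in their kernel are spread. This condition is $\mathcal F_n$-measurable, and on $\mathcal G$ every step is regular. At a step that is not regular, we reveal the first hidden row and set $r_n:=1$.

At a regular step, let the columns of the $N\times n$ matrix $U$ be an orthonormal basis of that kernel. Then $|\det Y|$ is the volume spanned by the revealed rows times $|\det(Y_{\rm hid}U)|$, where $Y_{\rm hid}=B_{\rm hid}+X_{\rm hid}$ consists of the hidden rows. The matrix $X_{\rm hid}U$ is conditionally isotropic. Applying Lemma~\ref{lem:row} to $Y_{\rm hid}U$, we select the first hidden row with $\|S_i\|\le1/n$ and reveal it. Write this row as $\by=\boldsymbol\xi+\mathbf b$, where $\boldsymbol\xi$ and $\mathbf b$ are the corresponding rows of $X$ and $B$. With $V:=US_i^{1/2}$,
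\[
r_n:=\frac{m_{n-1}}{m_n}=\|\by V\|^2,\qquad\|V\|^2\le\frac1n,\qquad\E[r_n\mid\mathcal F_n]=\|V\|_F^2+\|\mathbf bV\|^2=1 .
\]
The number $\|\by U\|$ is the distance from $\by$ to the span of the revealed rows, so it is at least $\|Y^{-1}\|^{-1}$. By the second bound in Lemma~\ref{lem:row}, there is thus a constant $k\ge1$ such that $r_n\ge N^{-k}$ for all $n$ on $\mathcal G$. Setting $\widetilde r_n:=\max\{r_n,N^{-k}\}$, we have
\begin{equation}\label{eq:telescope}
\frac{|\det Y|^2}{\E|\det Y|^2}=\prod_{n=1}^N\widetilde r_n\qquad\text{on }\mathcal G .
\end{equation}

\medskip\noindent{\it Step 2: the lower tail of one ratio.}
Fix a regular step and condition on $\mathcal F_n$. We have
\[
r_n-1=\big(\boldsymbol\xi VV^*\boldsymbol\xi^\top-\tr VV^*\big)+2\operatorname{Re}\big(\boldsymbol\xi VV^*\mathbf b^*\big),
\]
where $\|VV^*\|_F^2\le1/n$ and $\|VV^*\mathbf b^*\|^2\le1/n$. By the Hanson--Wright and Khintchine inequalities \citep{Vershynin}, the $L^4$ norms of the two terms are at most $c\|VV^*\|_F$ and $c\|VV^*\mathbf b^*\|$. Hence
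\begin{equation}\label{eq:fourth}
\E(r_n-1)^2\le c/n,\qquad\PP(r_n\le1/2)\le c/n^2 .
\end{equation}

Suppose now that $n\le N^{1/10}$. Some column $\mathbf w$ of $V$ satisfies $\E|\by\mathbf w|^2\ge1/n$. Write $\sqrt n\,\by\mathbf w=\alpha\,\boldsymbol\xi\bu+\gamma$, where $\bu$ is a unit vector in the kernel, $\alpha\ge0$, and $\alpha^2+|\gamma|^2\ge1$. Given $t>0$, put $h=(nt)^{1/4}$. The event $r_n\le t$ implies $|\alpha\,\boldsymbol\xi\bu+\gamma|\le h^2$. If $\alpha\ge h$, we apply \eqref{eq:rogozin}. If $\alpha<h\le1/2$, the event forces $|\boldsymbol\xi\bu|\ge1/(2h)$, which has probability at most $4h^2$. The case $h>1/2$ is trivial. Therefore
\begin{equation}\label{eq:small}
\PP(r_n\le t)\le c\big((nt)^{1/4}+N^{-1/2}\big)\qquad\text{for }n\le N^{1/10}.
\end{equation}

Let $\beta:=1/(20k)$. We claim that, for every $n$,
\begin{equation}\label{eq:tail}
\PP(r_n\le t)\le c\,t^{2\beta}/n\qquad\text{for }N^{-k}\le t\le1/2 .
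\end{equation}
If $n\ge t^{-2\beta}$, this follows from \eqref{eq:fourth}. Otherwise $n<t^{-2\beta}\le N^{1/10}$, and \eqref{eq:small} applies. Its two terms are at most $t^{(1-2\beta)/4}$ and $t^{1/(2k)}$, and both of these are at most $t^{4\beta}\le t^{2\beta}/n$.

\medskip\noindent{\it Step 3: a negative moment.}
Summing \eqref{eq:tail} over dyadic values of $t$ gives $\E[\widetilde r_n^{\,-\beta}\mathbf 1_{\{r_n\le1/2\}}\mid\mathcal F_n]\le c/n$. For $r\ge1/2$, Taylor's formula gives $r^{-\beta}\le1-\beta(r-1)+c(r-1)^2$, and the right-hand side is positive for $r<1/2$. Together with $\E[r_n\mid\mathcal F_n]=1$ and \eqref{eq:fourth}, this shows that
\[
\E[\widetilde r_n^{\,-\beta}\mid\mathcal F_n]\le1+c/n .
\]
The same bound holds trivially at steps that are not regular. By successive conditioning, $\E\prod_n\widetilde r_n^{\,-\beta}\le\prod_n(1+c/n)\le N^{c_3}$ for a constant $c_3$. By Markov's inequality, $\prod_n\widetilde r_n\ge N^{-(c_3+p+1)/\beta}$ with probability at least $1-N^{-p-1}$. The proposition now follows from \eqref{eq:telescope}.
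\end{proof}

\end{document}
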